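\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Err}{Err}

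\title{A Short Proof of the Limiting Error of Transfer Learning via Regularized Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized discriminant analysis can borrow strength from related populations by taking a weighted sum of their ridge discriminant directions. Zhang, Auddy and Li found the limiting error of this classifier when the dimension is proportional to the sample sizes. Their proof draws on the Ledoit--P\'ech\'e formula, two second-order trace formulas and an anisotropic local law. This paper gives a short proof that needs none of them. In the eigenbasis of the population covariance matrix, deleting one feature gives an exact formula for a column of the resolvent. Every trace in the theorem, within or across populations, is read off from this formula up to two scalars per population. One scalar solves a monotone equation and the other solves a linear equation. The only probabilistic estimate is a moment bound for linear and bilinear forms, which we derive from Burkholder's inequality.
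\end{abstract}

\section{Introduction}

A classifier for a small study can often be improved with data from related studies. When the features are about as numerous as the observations and their effects are dense, a natural starting point is regularized discriminant analysis (RDA) \citep{friedman}, whose limiting error under a random-effects model was found by \citet{DW}. \citet{ZAL} proposed a transfer learning version, TL-RDA, which adds up the RDA directions of $K$ populations with weights. Their main result (their Theorem 4.1) is the limiting error for an arbitrary weight vector. \citet{ZFLH} have since studied a different model, with a shared signal and spiked covariance matrices.

The difficulty in the theorem lies in traces that contain both the population covariance matrix and two sample resolvents. \citet{ZAL} take the traces within one population from \citet{DW}, who build on \citet{LP} and \citet{chen}. They treat the traces across populations in three cases, the general one by the anisotropic local law of \citet{KY}. Another proof can be assembled from deterministic equivalents. There one first approximates a single resolvent against arbitrary test matrices, by deleting each observation in turn and summing the errors \citep{RM}. A second argument then handles two resolvents of the same sample, either by differentiating the approximation \citep{DS} or by a further leave-one-out expansion \citep{SD}. The last paper also repairs a step of \citet{RM}. For Gaussian data, \citet{BG} gave a short proof of the Ledoit--P\'ech\'e formula by Stein's identity and concentration of measure. That formula involves only one resolvent.

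In this paper, one identity does all of this work. We diagonalize the population covariance matrix and delete a feature instead of an observation. This gives a column of the resolvent exactly, and a diagonal entry of a two-resolvent product is an inner product of two such columns. First-order, second-order and cross-population traces are therefore obtained together. The proof uses no complex spectral parameter, no stability estimate for a fixed point, no interchange of a limit with a derivative, and no case distinction on the penalties or the finite aspect ratios. It consists of Lemmas~\ref{lem:forms} and~\ref{lem:diag} and Section~\ref{sec:proof}.

The ingredients are classical. The column identity is the Schur complement formula, which is standard in random matrix theory \citep{BS,KY}. Features are deleted in the regression analysis of \citet{EK}, and in the population eigenbasis by \citet{BLLT}. The reduction of the error to traces follows \citet{DW} and \citet{ZAL}, and the limits in Lemma~\ref{lem:diag} agree with known deterministic equivalents \citep[see][Section 3]{SD}. Our contribution is the short derivation.

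Section~\ref{sec:setup} defines the classifier and Section~\ref{sec:assume} lists the assumptions. Section~\ref{sec:main} states the theorem, settles its mode of convergence and records the optimal weights. Section~\ref{sec:disc} discusses the scope of the method. All proofs are in the Appendix.

\section{The Transfer Learning Classifier}\label{sec:setup}

Populations $1,\dots,K-1$ are sources and population $K$ is the target. Population $k$ supplies $n_k$ observations from the two-class Gaussian model
\begin{equation}\label{eq:model}
(X_k)_i=\bar\mu_k+(y_k)_i\,\delta_k+\Sigma^{1/2}(Z_k)_i,\qquad (y_k)_i\in\{-1,+1\},
\end{equation}
where the noise vectors $(Z_k)_i$ are independent $N(0,\II_p)$. The classes are balanced, in the sense that their sizes satisfy $n_{k,\pm}/n_k\to1/2$ almost surely. This covers labels taken from a sequence of independent fair signs. It also covers $n_{k,\pm}=n_k/2$, which is implicit in the way \citet{ZAL} normalize the class means.

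Let $\hat\mu_{\pm1,k}$ be the two class averages, and let $\hat\Sigma_k$ be the within-class sample covariance matrix with divisor $N_k=n_k-2$. For fixed penalties $\lambda_k>0$, put
\begin{gather*}
R_k=(\hat\Sigma_k+\lambda_k\II_p)^{-1},\qquad
\hat\delta_k=\frac{\hat\mu_{+1,k}-\hat\mu_{-1,k}}2,\qquad
\hat d_k=R_k\hat\delta_k,\\
\hat d(\bw)=\sum_{k=1}^Kw_k\hat d_k,\qquad
\hat b_K=-\hat d_K^\top\,\frac{\hat\mu_{+1,K}+\hat\mu_{-1,K}}2 .
\end{gather*}
TL-RDA gives a new point $x_0$ the label ${\rm sign}(\hat d(\bw)^\top x_0+\hat b_K)$. Write
\[
\hat s=\hat d(\bw)^\top\delta_K,\qquad
\hat c=\hat d(\bw)^\top\bar\mu_K+\hat b_K,\qquad
\hat\sigma^2=\hat d(\bw)^\top\Sigma\,\hat d(\bw).
\]
Given the training data and the means, the score of a target point from class $\pm1$ is $N(\hat c\pm\hat s,\hat\sigma^2)$. With equally likely classes, the test error is therefore
\begin{equation}\label{eq:err}
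\Err(\bw)=\frac12\Phi\Big(\frac{-\hat s+\hat c}{\hat\sigma}\Big)+\frac12\Phi\Big(\frac{-\hat s-\hat c}{\hat\sigma}\Big).
\end{equation}

\section{Random Effects and the Assumptions on the Parameters}\label{sec:assume}

\subsection{Class Means}

\begin{assumption}[Correlated Random Effects]\label{as:means}
The labels, the noise, the centers $(\bar\mu_k)$ and the effects $(\delta_k)$ are four independent families. For some $\eta,\xi>0$:
\begin{enumerate}
\item The vectors $\sqrt p\,((\delta_1)_j,\dots,(\delta_K)_j)$, $j=1,\dots,p$, are independent and centered. They have the fixed covariance matrix $(\rho_{kl}\alpha_k\alpha_l)_{k,l}$, with $\rho_{kk}=1$, and their moments of order $4+\eta$ are bounded uniformly in $j$ and $p$.
\item Almost surely, $\|\bar\mu_K\|=O(p^{1/2-\xi})$.
\end{enumerate}
\end{assumption}

\begin{remark}
This restates Assumptions 3.1 and 3.2 of \citet{ZAL}, with two clarifications. Their bound $\EE|(\delta_k)_j|^{4+\eta}\le Cp^{-2-\eta}$ would force $\alpha_k=0$ by Jensen's inequality, so we ask only for the weaker bound $Cp^{-2-\eta/2}$. Also, independence over $j$ is understood jointly for the $K$ populations, as it must be in their Lemma 2. Otherwise one could take $\delta_K$ Gaussian and $\delta_1=\pm\delta_K$ with a single fair sign, and $\delta_1^\top\delta_K$ would have a random limit.
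\end{remark}

\subsection{Covariance Matrix and Related Notation}

\begin{assumption}[Population Spectrum]\label{as:cov}
The matrix $\Sigma$ is deterministic. Its eigenvalues $t_1,\dots,t_p$ lie in a fixed interval $[t_-,t_+]\subset(0,\infty)$, and their empirical distribution converges weakly to a distribution $H$.
\end{assumption}

We do not need $\Sigma$ to have unit diagonal. Assumptions 4.1 and 4.2 of \citet{ZAL} hold automatically under \eqref{eq:model} and Assumption~\ref{as:cov}.

When $p/n_k\to\gamma_k\in(0,\infty)$, the spectral distribution of $\hat\Sigma_k$ almost surely has a nonrandom weak limit $F_{\gamma_k}$ \citep{MP,silverstein}. Its Stieltjes transform $m_k$ and companion transform $v_k$, evaluated at $-\lambda_k$, are given by
\begin{equation}\label{eq:mv}
m_k=\int\frac{dF_{\gamma_k}(x)}{x+\lambda_k}=\lim_{p\to\infty}\frac{\tr R_k}{p},\qquad
1-\lambda_kv_k=\gamma_k(1-\lambda_km_k).
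\end{equation}
Their derivatives at $-\lambda_k$ are $m_k'=-\partial m_k/\partial\lambda_k$ and $v_k'=-\partial v_k/\partial\lambda_k$. In the proof of the theorem, \eqref{eq:mv} serves only to name these constants; the equation that determines them is derived along the way. Finally, we write
\[
\avg{f}=\int f(t)\,dH(t),\qquad q_k(t)=\frac1{\lambda_k(1+tv_k)} .
\]

\section{Asymptotic Analysis of the Error and the Weights}\label{sec:main}

\subsection{Classification Error}

The following is Theorem 4.1 of \citet{ZAL}, together with the existence and the value of the constants $\calM_{kl}$ that appear in it.

\begin{theorem}[Limiting Error of TL-RDA]\label{th:main}
Let \eqref{eq:model} and Assumptions~\ref{as:means} and~\ref{as:cov} hold. Fix $K$ and $\bw\in\RR^K\setminus\{0\}$, and let $p,n_k\to\infty$ with $p/n_k\to\gamma_k\in(0,\infty]$.
\begin{enumerate}
\item[(a)] Suppose that all $\gamma_k$ are finite. For $k\ne l$, almost surely,
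\[
\tr(R_kR_l\Sigma)/p\to\calM_{kl}:=\avg{tq_kq_l}.
\]
Define $\bu\in\RR^K$ and $\calA\in\RR^{K\times K}$ by $u_k=\rho_{kK}\alpha_k\alpha_Km_k$ and
\[
\calA_{kl}=\begin{cases}
\alpha_k^2\,\dfrac{v_k-\lambda_kv_k'}{\gamma_k(\lambda_kv_k)^2}+\dfrac{v_k'-v_k^2}{\lambda_k^2v_k^4}&\text{if }k=l,\\[3mm]
\rho_{kl}\alpha_k\alpha_l\calM_{kl}&\text{if }k\neq l.
\end{cases}
\]
Then $\calA$ is positive definite, and
\begin{equation}\label{eq:limit}
\Err(\bw)\to\Phi\Big(-\frac{\bu^\top\bw}{\sqrt{\bw^\top\calA\bw}}\Big)
\end{equation}
in probability. The convergence is almost sure if $\xi(4+\eta)>1$, and in particular if $\|\bar\mu_K\|=O(p^{1/4})$.
\item[(b)] Suppose that $\gamma_k=\infty$ for some $k$ with $w_k\ne0$. Then $\Err(\bw)\to1/2$ almost surely. This is \eqref{eq:limit} with $\calA_{kk}=\infty$.
\end{enumerate}
\end{theorem}

The original statement names no mode of convergence for \eqref{eq:limit}, although its proof is written with almost sure limits. It also allows $\gamma_k=\infty$, where the expression for $\calA_{kk}$ is undefined. Sources with zero weight can be discarded, so (a) and (b) leave out only a target with $\gamma_K=\infty$ and $w_K=0$. The next proposition shows that neither qualification can be removed. It is not used in the proof of the theorem.

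\begin{proposition}[Sharpness]\label{pr:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Whenever $\xi(4+\eta)\le1$, there is a model as in Theorem~\ref{th:main}(a) in which \eqref{eq:limit} does not hold almost surely.
\item[(ii)] If $\gamma_K=\infty$, $w_K=0$ and the other $\gamma_k$ are finite, then $\Err(\bw)$ can tend to $1/2$ in probability whatever the value of $\sum_{k<K}u_kw_k$.
\end{enumerate}
\end{proposition}

\begin{remark}[Cross terms]
The proof shows that $m_k=\avg{q_k}$. When $v_k\ne v_l$, partial fractions then give
\[
\calM_{kl}=\frac{\lambda_km_k-\lambda_lm_l}{\lambda_k\lambda_l(v_l-v_k)} .
\]
Lemma 5(3) of \citet{ZAL} has $m_l-m_k$ in place of $v_l-v_k$, which would make $\calM_{kl}$ negative when $\lambda_k=\lambda_l$. The statement of their theorem is unaffected, since it defines $\calM_{kl}$ as a limit.
\end{remark}

\subsection{Optimal Weights}

The same computation gives the weights that bring $\hat d(\bw)$ closest to the Bayes direction $d_{Bayes}=\Sigma^{-1}\delta_K$.

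\begin{corollary}[Prediction and Estimation Weights]\label{cor:weights}
In the setting of Theorem~\ref{th:main}(a), the following hold almost surely.
\begin{enumerate}
\item[(i)] The minimizer of $\|\Sigma^{1/2}(\hat d(\bw)-d_{Bayes})\|^2$ tends to $\calA^{-1}\bu$. If $\bu\neq0$, this vector also minimizes the limit in \eqref{eq:limit}.
\item[(ii)] The minimizer of $\|\hat d(\bw)-d_{Bayes}\|^2$ tends to $\tilde\calA^{-1}\tilde\bu$, where $\tilde\calA_{kl}=\rho_{kl}\alpha_k\alpha_l\avg{q_kq_l}$ for $k\ne l$, and
\[
\tilde\calA_{kk}=\alpha_k^2m_k'+\frac{v_k-\lambda_kv_k'}{(\lambda_kv_k)^2},\qquad
\tilde u_k=\rho_{kK}\alpha_k\alpha_K\Big(\frac{\avg{t^{-1}}}{\lambda_k}-v_km_k\Big).
\]
\end{enumerate}
\end{corollary}

Part (i) is the weight in Theorem 4.7 of \citet{ZAL}. Part (ii) corresponds to their Theorem 4.3, which prints $m_k^2$ for $v_km_k$ and $\lambda_kv_k^2$ for $(\lambda_kv_k)^2$.

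\section{Discussion}\label{sec:disc}

The proof has a statistical reading. Up to a scalar, the $j$th column of $R_k$ is $e_j$ minus the coefficient vector of the ridge regression of feature $j$ on the other features. In the eigenbasis of $\Sigma$ the features are independent, so those coefficients are pure noise. The noise vectors of different populations are nearly orthogonal, which gives $\calM_{kl}=\avg{tq_kq_l}$. Within one population the noise vector is paired with itself, and the same expression is inflated by the factor $v_k'/v_k^2$.

The Gaussian model is a hypothesis of the original theorem, and its original proof also uses normality of the training data. Here normality makes the sample means independent of the sample covariance matrices, and it keeps the features independent after rotation. The general results of \citet{KY} and \citet{SD} give rates and cover non-Gaussian data, which we do not attempt. The argument also relies on a common eigenbasis, so it does not treat populations whose covariance matrices fail to commute.

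\appendix
\section{Appendix}

We condition throughout on the labels and the centers $\bar\mu_k$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|\cdot\|_{L^\nu}$ is the moment norm. Constants $C$ do not depend on $p$ or $j$.

Let the columns of $U_k$ be an orthonormal basis of the vectors in $\RR^{n_k}$ orthogonal to the two class indicators. Multiplying the $n_k\times p$ data matrix by $N_k^{-1/2}U_k^\top$ gives the usual representation
\begin{equation}\label{eq:wishart}
\hat\Sigma_k=Y_k^\top Y_k,\qquad Y_k\in\RR^{N_k\times p}\text{ with independent }N(0,\Sigma/N_k)\text{ rows}.
\end{equation}
The $Y_k$ are independent of one another, and jointly independent of the effects and the class averages.

\subsection{Technical Lemmas and Their Proofs}

The first lemma is a bilinear form of the standard trace lemma \citep[cf.][Lemma B.26]{BS}.

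\begin{lemma}\label{lem:forms}
Let $\nu\ge2$. Let $(a_i,b_i)$, $i=1,\dots,n$, be independent centered pairs with $\EE a_ib_i=\theta$ and $\|a_i\|_{L^{2\nu}},\|b_i\|_{L^{2\nu}}\le L$. For deterministic $h\in\RR^n$ and $M\in\RR^{n\times n}$,
\[
\|h^\top a\|_{L^{2\nu}}\le C\|h\|,\qquad \|a^\top Mb-\theta\tr M\|_{L^\nu}\le C\|M\|_{\rm F},
\]
where $C$ depends only on $\nu$ and $L$. Consequently, if $M$ is random, independent of $(a,b)$, and $\|M\|\le C/n$, then for every $\varepsilon>0$,
\begin{equation}\label{eq:tail}
\PP\big(|a^\top Mb-\theta\tr M|>\varepsilon\big)=O(n^{-\nu/2}).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:forms}]
For martingale differences $D_i$ and $r\ge2$, the inequality of \citet{burk} and the triangle inequality give
\[
\Big\|\sum_iD_i\Big\|_{L^r}^2\le C_r\Big\|\sum_iD_i^2\Big\|_{L^{r/2}}\le C_r\sum_i\|D_i\|_{L^r}^2 .
\]
The first bound is the case $D_i=h_ia_i$. For the second, take
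\[
D_i=M_{ii}(a_ib_i-\theta)+a_i\sum_{j<i}M_{ij}b_j+b_i\sum_{j<i}M_{ji}a_j .
\]
By Cauchy--Schwarz and the first bound, $\|D_i\|_{L^\nu}^2\le C\sum_{j\le i}(M_{ij}^2+M_{ji}^2)$, and we sum over $i$. For \eqref{eq:tail}, condition on $M$ and use Markov's inequality with $\|M\|_{\rm F}\le\sqrt n\|M\|$.
\end{proof}

\begin{lemma}\label{lem:diag}
Let all $\gamma_k$ be finite, and use an orthonormal basis in which $\Sigma={\rm diag}(t_1,\dots,t_p)$. Put $\kappa_{kk}=v_k'/v_k^2$, and $\kappa_{kl}=1$ for $k\ne l$. Almost surely, uniformly in $j$,
\[
(R_k)_{jj}=q_k(t_j)+o(1),\qquad (R_k\Sigma R_l)_{jj}=\kappa_{kl}\,t_jq_k(t_j)q_l(t_j)+o(1).
\]
Moreover, in each population, with the index $k$ omitted,
\begin{equation}\label{eq:ident}
1+\gamma\avg{tq}=\frac1{\lambda v},\qquad 1+\lambda\gamma\avg{tq^2}=\frac v{\lambda v'} .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
By \eqref{eq:wishart}, the $j$th column of $Y_k$ in this basis is $\sqrt{t_j}\,z_{kj}$, where the $z_{kj}\sim N(0,\II_{N_k}/N_k)$ are independent over $k$ and $j$. We omit $k$ when only one population is involved. Set
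\[
G=(YY^\top+\lambda\II_N)^{-1},\qquad B=Y^\top G=RY^\top .
\]
Let $Y^{(j)},G^{(j)},B^{(j)}$ be the same matrices after the $j$th column of $Y$ is replaced by zero. They are independent of $z_j$, and the $j$th row of $B^{(j)}$ vanishes.

\medskip\noindent\emph{Step 1: one column of the resolvent.}
Let $x=e_j-\sqrt{t_j}\,B^{(j)}z_j$. Since $YB^{(j)}=Y^{(j)}B^{(j)}=\II_N-\lambda G^{(j)}$, we have $Yx=\lambda\sqrt{t_j}\,G^{(j)}z_j$. Multiplying by $Y^\top=Y^{(j)\top}+\sqrt{t_j}\,e_jz_j^\top$ and adding $\lambda x$ gives
\[
(Y^\top Y+\lambda\II_p)\,x=\lambda\big(1+t_jz_j^\top G^{(j)}z_j\big)e_j .
\]
As $x_j=1$, this says that
\begin{equation}\label{eq:column}
Re_j=R_{jj}\big(e_j-\sqrt{t_j}\,B^{(j)}z_j\big),\qquad R_{jj}=\frac1{\lambda(1+t_jz_j^\top G^{(j)}z_j)} .
\end{equation}
Since $\Sigma$ is diagonal, $e_j^\top\Sigma B^{(j)}=0$. The $\Sigma$-inner product of two such columns is thus
\begin{equation}\label{eq:two}
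(R_k\Sigma R_l)_{jj}=t_j(R_k)_{jj}(R_l)_{jj}\Big(1+z_{kj}^\top B_k^{(j)\top}\Sigma B_l^{(j)}z_{lj}\Big),
\end{equation}
whether or not $k=l$.

\medskip\noindent\emph{Step 2: replacing the forms by traces.}
We have $\|G\|\le\lambda^{-1}$ and $\|B\|\le\lambda^{-1/2}$, and likewise for $G^{(j)}$ and $B^{(j)}$. So \eqref{eq:tail} with $\nu=6$ applies to the Gaussian forms in \eqref{eq:column} and \eqref{eq:two}. There are $O(p)$ forms and each has exceptional probability $O(p^{-3})$. By Borel--Cantelli, almost surely all of them are within $o(1)$ of their conditional means, uniformly in $j$.

For $k\ne l$, the form in \eqref{eq:two} is a quadratic form with zero diagonal in the stacked vector $(z_{kj},z_{lj})$, so its mean is zero. The other two means are $\tr G^{(j)}/N$ and $\tr(B^{(j)\top}\Sigma B^{(j)})/N$. The differences $G-G^{(j)}$ and $B-B^{(j)}$ have bounded norm and rank at most one and two. Removing the superscript $(j)$ therefore changes these means by $O(1/N)$. In terms of the bounded scalars
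\[
\hat v=\frac{\tr G}N,\qquad \hat\kappa=1+\frac{\tr(B^\top\Sigma B)}N,
\]
we obtain, uniformly in $j$,
\begin{equation}\label{eq:approx}
R_{jj}=\frac1{\lambda(1+t_j\hat v)}+o(1),\qquad (R\Sigma R)_{jj}=\hat\kappa\,t_jR_{jj}^2+o(1),
\end{equation}
and $(R_k\Sigma R_l)_{jj}=t_j(R_k)_{jj}(R_l)_{jj}+o(1)$ for $k\ne l$. It remains to find the limits of $\hat v$ and $\hat\kappa$.

\medskip\noindent\emph{Step 3: two scalar equations.}
The identity $\tr(YB)=\tr(BY)$ reads $N-\lambda\tr G=p-\lambda\tr R$. Divide by $N$ and insert \eqref{eq:approx}. Every limit point $v\ge0$ of $\hat v$ then satisfies
\begin{equation}\label{eq:fixed}
1=\lambda v+\gamma\Big\langle\frac{tv}{1+tv}\Big\rangle .
\end{equation}
The right side is strictly increasing in $v$, so $\hat v$ converges to the unique root, which is positive. Hence $\tr R/p\to\avg q$, and the same trace identity shows that $\avg q$ and the root are the constants $m$ and $v$ of \eqref{eq:mv}. Equation \eqref{eq:fixed} is the first identity in \eqref{eq:ident}. It holds for every $\lambda>0$, and its derivative $0=v-\lambda v'-\gamma\lambda^2v'\avg{tq^2}$ is the second.

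Finally, $BB^\top=R\hat\Sigma R=R-\lambda R^2$, so \eqref{eq:approx} gives
\[
\hat\kappa=1+\frac{\tr(\Sigma R)}N-\lambda\frac{\tr(R\Sigma R)}N
=1+\gamma\avg{tq}-\lambda\gamma\avg{tq^2}\,\hat\kappa+o(1).
\]
Thus $\hat\kappa$ tends to the ratio of the two quantities in \eqref{eq:ident}, which is $v'/v^2$.
\end{proof}

\subsection{Proof of the Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In the original coordinates, write
\[
\hat\delta_k=\delta_k+p^{-1/2}\Sigma^{1/2}g_k,\qquad
\tfrac12(\hat\mu_{+1,K}+\hat\mu_{-1,K})=\bar\mu_K+p^{-1/2}\Sigma^{1/2}f .
\]
The vectors $(g_{1j},\dots,g_{Kj},f_j)$ are centered Gaussian, independent over $j$, and independent of the effects and of the $R_k$. The $g_k$ are independent of one another, $\Var f_j=\Var g_{Kj}$, and
\[
\tau_k:=\Var g_{kj}=\frac p4\Big(\frac1{n_{k,+}}+\frac1{n_{k,-}}\Big)\sim\frac p{n_k},\qquad
\Cov(g_{Kj},f_j)=\frac p4\Big(\frac1{n_{K,+}}-\frac1{n_{K,-}}\Big)=o(\tau_K).
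\]

(a) Apply \eqref{eq:tail} with $\nu=2+\eta/2$ to pairs of vectors among $\sqrt p\,\delta_k$, $g_k$ and $f$. The bound is summable in $p$, so almost surely
\begin{align}
\hat d_k^\top\delta_K&=\rho_{kK}\alpha_k\alpha_K\frac{\tr R_k}p+o(1),\label{eq:num}\\
\hat d_k^\top\Sigma\hat d_l&=\rho_{kl}\alpha_k\alpha_l\frac{\tr(R_k\Sigma R_l)}p+I(k=l)\,\tau_k\frac{\tr(\Sigma R_k\Sigma R_k)}p+o(1),\label{eq:den}\\
\hat c&=(\hat d(\bw)-\hat d_K)^\top\bar\mu_K+o(1).\label{eq:int}
\end{align}
Traces do not depend on the basis, so we may sum Lemma~\ref{lem:diag} over $j$. This gives $\tr R_k/p\to m_k$, and for $k\ne l$ it gives $\tr(R_kR_l\Sigma)/p=\tr(R_k\Sigma R_l)/p\to\avg{tq_kq_l}$. Within one population it gives
\[
\frac{\tr(R\Sigma R)}p\to\frac{v'}{v^2}\avg{tq^2}=\frac{v-\lambda v'}{\gamma(\lambda v)^2},\qquad
\tau\,\frac{\tr(\Sigma R\Sigma R)}p\to\frac{v'}{v^2}\,\gamma\avg{t^2q^2}=\frac{v'-v^2}{\lambda^2v^4}.
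\]
The first equality is the second identity in \eqref{eq:ident}. The second is the difference of the two identities, because $tq-\lambda tq^2=\lambda vt^2q^2$.

Hence $\hat s\to\bu^\top\bw$ and $\hat\sigma^2\to\bw^\top\calA\bw$ almost surely. The first term of \eqref{eq:den} has the same limit as the Gram matrix of the vectors $\Sigma^{1/2}R_k\delta_k$, and the second tends to a positive diagonal matrix. So $\calA$ is positive definite.

By the first bound of Lemma~\ref{lem:forms}, applied given $R_k$, each $\hat d_k^\top\bar\mu_K$ has $L^{4+\eta}$ norm at most $C\|\bar\mu_K\|/\sqrt p=O(p^{-\xi})$. By \eqref{eq:int} and Markov's inequality, $\hat c\to0$ in probability, and almost surely if $\xi(4+\eta)>1$. Substituting in \eqref{eq:err} proves \eqref{eq:limit}.

(b) Let $\tau_*=\max\{\tau_k:w_k\ne0\}$, so that $\tau_*\to\infty$. The argument for \eqref{eq:num} and \eqref{eq:den}, applied to the vectors $\hat\delta_k/\sqrt{\tau_*}$ with $w_k\neq0$, gives almost surely
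\[
\frac{\hat s}{\sqrt{\tau_*}}\to0,\qquad
\frac{\hat\sigma^2}{\tau_*}=\sum_kw_k^2\,\frac{\tau_k}{\tau_*}\,\frac{\tr(\Sigma R_k\Sigma R_k)}p+o(1).
\]
Since $\hat\Sigma_k$ has rank at most $n_k$, we have $\tr(\Sigma R_k\Sigma R_k)\ge t_-^2\tr R_k^2\ge t_-^2(p-n_k)/\lambda_k^2$. An index attaining $\tau_*$ has $n_k=o(p)$, so $\liminf\hat\sigma^2/\tau_*>0$. By \eqref{eq:err}, $|\Err(\bw)-1/2|\le|\hat s|/\hat\sigma\to0$.
\end{proof}

\subsection{Proofs of the Proposition and the Corollary}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
In both parts take $\Sigma=\II_p$ and $n_{k,\pm}=n_k/2$.

(i) Let $\bw=(0,\dots,0,2)^\top$ and $\bar\mu_K=p^{1/2-\xi}e_1$. Independently for each $p$, let $a=\sqrt p\,\delta_K$ have i.i.d.\ symmetric coordinates. Their modulus is $p^\xi$ with probability $1/p$, and otherwise it is the number in $(0,1]$ that makes the variance one. Since $\xi(4+\eta)\le1$, their moment of order $4+\eta$ is at most $2$. By \eqref{eq:int}, $\hat c=\hat d_K^\top\bar\mu_K+o(1)$, and
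\[
\hat d_K^\top\bar\mu_K=p^{-\xi}(R_K)_{11}a_1+p^{-\xi}\sum_{j>1}(R_K)_{1j}a_j+p^{-\xi}e_1^\top R_Kg_K .
\]
Almost surely $(R_K)_{11}\to m_K$, and the last term, which is conditionally Gaussian, tends to zero. Condition on the noise. The middle term is independent of $a_1$ and has variance $O(p^{-2\xi})$. So the events $\{|\hat d_K^\top\bar\mu_K|>m_K/2\}$ are independent and eventually have probability at least $1/(2p)$. Infinitely many of them occur. Now $\hat s$ and $\hat\sigma$ have positive limits, and \eqref{eq:err} is strictly increasing in $|\hat c|$ when $\hat s>0$. Almost surely, then, $\limsup\Err(\bw)$ exceeds the limit in \eqref{eq:limit}.

(ii) Let $\bar\mu_K=0$ and $n_K^2=o(p)$. Given $\hat d_K$, the variable $\hat c=\hat b_K$ is centered normal with variance $\|\hat d_K\|^2/n_K$. The proof of Theorem~\ref{th:main}(b) shows that $\liminf\|\hat d_K\|^2n_K/p>0$, so $|\hat c|\to\infty$ in probability. Since $w_K=0$, both $\hat s$ and $\hat\sigma$ have finite limits as in part (a). Hence \eqref{eq:err} tends to $1/2$.
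\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
The normal equations in (i) are $\sum_l(\hat d_k^\top\Sigma\hat d_l)w_l=\hat d_k^\top\delta_K$, and their coefficients tend to $\calA$ and $\bu$. By Cauchy--Schwarz, $\bu^\top\bw/\sqrt{\bw^\top\calA\bw}$ is largest at $\bw=\calA^{-1}\bu$.

The normal equations in (ii) are $\sum_l(\hat d_k^\top\hat d_l)w_l=\hat d_k^\top\Sigma^{-1}\delta_K$. As in \eqref{eq:num}, the right side tends to $\rho_{kK}\alpha_k\alpha_K\avg{q_k/t}$, and $q_k/t=1/(\lambda_kt)-v_kq_k$. As in \eqref{eq:den},
\[
\hat d_k^\top\hat d_l=\rho_{kl}\alpha_k\alpha_l\frac{\tr(R_kR_l)}p+I(k=l)\,\gamma_k\frac{\tr(R_k\Sigma R_k)}p+o(1).
\]
For $k\ne l$, \eqref{eq:column} and the argument of Step 2 give $(R_kR_l)_{jj}=q_k(t_j)q_l(t_j)+o(1)$. Also $\tr R_k^2/p\to m_k'$ by the definition of $F_{\gamma_k}$. The limit matrix is therefore $\tilde\calA$, which is positive definite for the same reason as $\calA$.
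\end{proof}

\end{document}
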